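# The Exact Price of Misspecification in Tensor Completion Given Weak Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Xi showed that one weight vector per mode, weakly correlated with the latent factors, lets a tensor of order $t$ be completed in polynomial time from nearly $n$ entries instead of $n^{t/2}$. Their guarantee is for tensors of exactly low rank. We determine how far it extends to tensors of approximately low rank. Suppose the weights have correlation $\mu$ and the sample exponent lies strictly between $k/2$ and $(k+1)/2$, where $2\le k<t$. Under the standard noisy XOR hypothesis, the best factor by which a polynomial time estimator can compete with a rank one approximation is exactly

$$\mathbb P(Z\le k\mid Z\ge1)^{-1/2},\qquad Z\sim\mathrm{Binomial}(t,1-\mu^2).$$

The same factor is optimal up to $1+O(\mu^2)$ for every orthogonal CP-rank. We also find the exact amount of multiplicative distortion at which recovery of a rank one sign pattern becomes hard. Below it every sign can be recovered. Above it no efficient algorithm improves on the side information.

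## 1 Introduction

Multiway datasets such as medical scans and traffic records are stored as tensors, and often only a small fraction of their entries is measured. Low rank models make it possible to predict the rest. Real data are never exactly of low rank, so a completion method should come with a guarantee that degrades with the distance from the model.

Without side information, known efficient methods need about $n^{t/2}$ random entries of an order $t$ tensor of dimension $n$. Yu and Xi [1] reduce this to $n^{1+\kappa}$, for any $\kappa>0$, given weight vectors that are not orthogonal to the latent factors. They use the weights to average out all but two modes and then estimate the resulting matrices. Their theory assumes exact low rank, although their experiments fit rank 10 models to MRI and traffic data.

In this paper we ask how much misspecification any efficient algorithm can tolerate when it relies on such weights.

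### 1.1 Related Literature

Barak and Moitra [2] complete third order tensors from $\tilde O(n^{3/2})$ entries. They allow an arbitrary perturbation and pay a constant multiple of its average magnitude. They also relate the sample barrier to random XOR. Besides [1], guarantees with side information include those of Ibriga and Sun [3], who use a coupled covariate matrix, and Li and Ng [4], who obtain nearly linear sample complexity from an approximate subspace. Those guarantees are for a low rank tensor observed with noise. Ghoshal, Makarychev and Makarychev [5] study worst case systems of parities given a noisy copy of the solution. We know of no earlier matching bounds relating misspecification, side information and sample size.

Our algorithm combines the collapsing step of [1], the Gram matrix approach to unfoldings [6], and the refinement argument of Frieze and Kannan [7]. Learning in rounds, each using what earlier rounds found, is also the idea behind leap complexity [8].

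Our hard instances follow the principle that vanishing correlations of order at most $k$ force $n^{(k+1)/2}$ samples [9, 10]. Reducing noise is known to shift recovery thresholds in block models [11], and to hide low order moments in halfspace learning [12]. Our reduction multiplies equations that share variables, a technique developed for average case reductions by Bresler and Harbuzova [13]. Our unconditional bound uses the expansion argument of [10]. As in [14], it allows arbitrary dependence on the sampled locations.

### 1.2 Contributions

We give matching upper and lower bounds, including the constants, for two kinds of misspecification.

For additive misspecification, the optimal approximation factor is constant between consecutive half-integer sample exponents. For weak side information it is approximately $\binom tk^{-1/2}\mu^{-(t-k)}$. Nearly linear sample complexity therefore costs an amplification of order $\mu^{-(t-2)}$. Each further factor $\sqrt n$ of samples removes one power of $1/\mu$.

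For multiplicative misspecification, the entries have a rank one sign pattern and arbitrary magnitudes within a factor $\Gamma$ of each other. We find a sharp threshold in $\Gamma$ for each range of sample exponents. For $t=3$, the polynomial time sample exponent jumps from $1$ to $3/2$ at

$$\Gamma=1+\frac{4\mu(1+\mu)}{(1-\mu)^2}.$$

The algorithms are unconditional. The lower bounds apply to all polynomial time algorithms, by reduction from noisy XOR. They hold for the all ones weight vector used in the experiments of [1].

## 2 Preliminaries

Fix integers $2\le k<t$ and $\mu\in(0,1)$. All parameters other than the dimension $n$ and the sample size $m$ are constants. Inner products and norms of vectors and tensors are averages, so $\langle u,v\rangle=\frac1n\sum_iu(i)v(i)$. The *mass* of a set of indices is the fraction of indices it contains.

Suppose each mode $\ell$ is partitioned into *cells*. A *block* is a product of one cell from each mode. Let $P_\ell$ be the projection that averages a vector over each cell, and let $P_\ell^\perp=I-P_\ell$. For $S\subseteq[t]$, let $\Pi_S$ apply $P_\ell^\perp$ in the modes of $S$ and $P_\ell$ in the others. The $\Pi_S$ are mutually orthogonal projections that sum to the identity, and $\Pi_\emptyset$ averages over blocks. Call $S$ *low* if $1\le|S|\le k$ and *high* if $|S|>k$. Write $\Pi_{\rm low}$ and $\Pi_{\rm high}$ for the corresponding sums.

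We identify a function $h$ on $\{\pm1\}^t$ with its multilinear extension. At any point $\beta$,

$$h(z)=\sum_{S\subseteq[t]}\partial_Sh(\beta)\prod_{\ell\in S}(z_\ell-\beta_\ell).$$

Call $h$ *flat at $\beta$* if $\partial_Sh(\beta)=0$ for all low $S$. In that case, for independent signs $z_\ell$ with means $\beta_\ell$, conditioning on at most $k$ of them does not change the mean of $h$. Let $\chi(z)=\prod_\ell z_\ell$. For sign vectors $x_1,\dots,x_t$, let $h[x]$ be the tensor with entries $h(x_1(i_1),\dots,x_t(i_t))$.

## 3 Key Intuition in a Simple Setting

Take $X=x_1\otimes x_2\otimes x_3$, where each $x_\ell$ is a sign vector with mean $\mu$, and use all ones weights. Averaging out the third mode gives $\mu\,x_1\otimes x_2$, which reveals two of the factors.

Now write $x_\ell=\mu\mathbf 1+y_\ell$ and expand $X$ into eight orthogonal terms. The six terms that contain both a $\mathbf 1$ and a $y_\ell$ have total squared norm only $3\mu^2(1-\mu^2)$. Deleting them leaves

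$$T=\mu^3\,\mathbf 1\otimes\mathbf 1\otimes\mathbf 1+y_1\otimes y_2\otimes y_3 .$$

Every collapsed matrix of $T$ is constant, although $T$ is close to $X$ when $\mu$ is small.

Two things must be proved to turn this example into an exact answer. The last term must be hidden from every efficient algorithm. Also, no cheaper obstruction may exist, including one of high rank that lets an algorithm make some progress before it stalls.

### 3.1 The Critical Constants

For additive misspecification, define $C_k(\mu)>1$ by

$$C_k(\mu)^2=\frac{1-\mu^{2t}}{\sum_{j=1}^k\binom tj(1-\mu^2)^j\mu^{2(t-j)}}.\tag{1}$$

This is the factor in the abstract. Cancelling $1-\mu^2$ shows that $C_k(\mu)^2=\Theta_t(\mu^{-2(t-k)})$ uniformly in $\mu$. For $t=3$ we get $C_2(\mu)^2=(1+\mu^2+\mu^4)/(3\mu^2)$.

For multiplicative misspecification, call $h$ *$\Gamma$-admissible* if $1\le\chi h\le\Gamma$ on $\{\pm1\}^t$, and define

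$$\Gamma_k(\mu)=\min\{\Gamma:\text{ some $\Gamma$-admissible $h$ is flat at }\mu\mathbf 1\}.\tag{2}$$

This is a finite linear program. It is feasible because $\prod_\ell(z_\ell-\mu)$ is flat and has the sign of $\chi$.

**Proposition 1.** *As $\mu\to0$, $\Gamma_k(\mu)=1+\Theta_t(\mu^{t-k})$. With $\varrho=(1+\mu)/(1-\mu)$,*

$$\Gamma_{t-1}(\mu)=\frac{2\varrho^t+(-1)^t(\varrho-1)}{\varrho+1}.$$

## 4 Algorithm

The algorithm starts from partitions given by the weights. It collapses the tensor to order $k$ by averaging over cells, and refines a partition whenever the collapsed tensor shows structure inside its cells.

### 4.1 Formal Algorithm Statement

The input is a Poisson number of pairs $(\mathbf i,Y)$, with $\mathbf i$ uniform and $\mathbb E[Y\mid\mathbf i]=T(\mathbf i)$. Random splitting gives independent Poisson batches, and every use of data takes fresh batches. Let $\tau>0$ be a small constant.

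**Phase 1 (Refining partitions).** Round the weights down to multiples of $\tau$, and partition each mode by the rounded values. Repeat the following steps over all pairs $(y,S)$ with $y\in S$ and $|S|=k$, until a full pass makes no change.

*Step 1: Estimate a Gram matrix.* The *key* of a location consists of its indices in the modes $S\setminus\{y\}$ and its cells in the modes outside $S$. A key $c$ has probability $\nu_c=\theta_cn^{-(k-1)}$, where $\theta_c$ is the product of the masses of its cells. Ignore keys with $\theta_c<\tau/J$, where $J$ is the current number of blocks.

Take a batch of mean size $n^{k/2}$. Let $\pi_c$ be the probability that it contains at least two observations with key $c$. If it does, let the first two have values $Y,Y'$ and mode-$y$ indices $a,a'$, and put

$$X_c=\frac{n\nu_c}{\pi_c}\,YY'\,e_ae_{a'}^{\top}.$$

Otherwise put $X_c=0$. Average $\sum_cX_c$ over $\lceil A\log n\rceil$ batches, for a large constant $A$. Let $\hat G$ be the symmetric part of the result.

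*Step 2: Refine.* If $P_y^\perp\hat GP_y^\perp$ has an eigenvalue above $4\tau$, take a corresponding unit eigenvector $v$. Set its entries of magnitude above $16/\tau$ to zero, and round the rest towards zero to multiples of $\tau/16$. Refine the partition of mode $y$ by the values of this vector $\tilde v$.

**Phase 2 (Block averaging).** Take a batch of mean size $n$. On each block, let $\hat T$ be the average observed value, or zero if there is none.

### 4.2 Variation for Sign Recovery

Replace Phase 2 by the following, using two batches of mean size $An\log n$.

Enumerate all tuples $(A_1,\dots,A_t)$ in which $A_\ell$ is a union of cells of mode $\ell$. For each tuple, let $\hat x_y(a)$ be the sign of the sum of the first batch's values on $\{a\}\times\prod_{\ell\ne y}A_\ell$, breaking ties arbitrarily. This gives two candidates $\pm\hat x_1\otimes\dots\otimes\hat x_t$. Among all candidates, output the $\hat X$ that maximizes $\sum Y\hat X(\mathbf i)$ on the second batch.

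## 5 Theoretical Guarantees

**Assumption 1 (Sampling and Noise).** The tensor $T$ is arbitrary. We receive a Poisson$(m)$ number of independent pairs $(\mathbf i,Y)$, where $\mathbf i$ is uniform on $[n]^t$, $|Y|\le1$ and $\mathbb E[Y\mid\mathbf i]=T(\mathbf i)$.

This is within total variation distance $m^2/n^t$ of the Bernoulli model of [1] with $p=m/n^t$. That distance tends to zero at the sample sizes below.

**Assumption 2 (Side Information).** For each mode we are given at most $d$ orthonormal weight vectors, with entries bounded by $B$. A unit vector is *visible* if its projection on their span has norm at least $\mu$.

We compare against two classes of tensors.

- The class $\mathcal T$ contains the tensors of multilinear rank at most $(r,\dots,r)$ for which every unit vector in the column space of every mode unfolding is visible.
- The class $\mathcal O$ contains the tensors $\sum_{j\le r}\lambda_j\,q_{1j}\otimes\dots\otimes q_{tj}$ whose factors are visible and orthonormal within each mode. We allow fewer than $r$ terms.

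With $d=1$, the class $\mathcal O$ is the orthogonal setting of [1]. Rank one tensors with visible factors belong to both classes.

**Assumption 3 (Sign Structure).** This replaces Assumption 2 for sign recovery. There is a rank one sign tensor $X=\chi[x]$ with $\alpha\le X(\mathbf i)T(\mathbf i)\le\Gamma\alpha$ for all $\mathbf i$, where $\alpha>0$. We are given $W_\ell\in[-1,1]^n$ with $|\langle W_\ell,x_\ell\rangle|\ge\mu$.

The lower bounds use the standard conjecture on planted noisy XOR; see [13, 14].

**Hypothesis (Noisy XOR).** Fix $K\ge3$ and $\kappa>0$. Consider $N^{K/2-\kappa}$ independent uniform $K$-subsets of $[N]$, each labelled by a sign. In the null case the labels are independent and unbiased. In the planted case, given a uniform $u\in\{\pm1\}^N$, they are independent and the label of $I$ has mean $\frac12\prod_{i\in I}u(i)$. No randomized polynomial time test distinguishes the cases with advantage $1/3$ for all large $N$.

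**Theorem 1 (Additive misspecification).**

*(a) Under Assumptions 1 and 2, for each $\epsilon>0$ the algorithm can be run in polynomial time with $m=O(n^{k/2}\log n)$ so that, with probability $1-o(1)$,*

$$\|\hat T-T\|\le C_k(\mu)\,\|T-T^*\|+\epsilon\quad\text{for all }T^*\in\mathcal T,$$

$$\|\hat T-T\|\le(1+c_t\mu^2)\,C_k(\mu)\,\|T-T^*\|+\epsilon\quad\text{for all }T^*\in\mathcal O.$$

*The constant $c_t$ depends only on $t$.*

*(b) Assume the Hypothesis. For each $C<C_k(\mu)$ there is $\epsilon>0$ with the following property. For any $\kappa>0$, no polynomial time algorithm with $m=n^{(k+1)/2-\kappa}$ guarantees $\|\hat T-T\|\le C\|T-T^*\|+\epsilon$ with probability $2/3$. This holds even for rank one $T^*\in\mathcal T\cap\mathcal O$ and a single all ones weight vector per mode.*

**Theorem 2 (Multiplicative misspecification).** *Consider Assumptions 1 and 3.*

*(a) If $\Gamma<\Gamma_k(\mu)$, then for every $\alpha>0$ the algorithm of Section 4.2 can be run in polynomial time with $m=O(n^{k/2}\log n)$ so that $\hat X=X$ with probability $1-o(1)$.*

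*(b) Assume the Hypothesis and let $\Gamma>\Gamma_k(\mu)$. For each $\epsilon>0$ there is $\alpha>0$ with the following property. For any $\kappa>0$, no polynomial time algorithm with $m=n^{(k+1)/2-\kappa}$ guarantees a sign tensor satisfying $\langle\hat X,X\rangle\ge\mu^t+\epsilon$ with probability $2/3$. This holds even when all weights are $\mathbf 1$ and $\langle x_\ell,\mathbf 1\rangle\ge\mu$.*

In part (b) the all ones tensor already has correlation at least $\mu^t$ with $X$. The next theorem gives a converse without the Hypothesis, for a restricted class of estimators.

**Theorem 3.** *Let $h:\{\pm1\}^t\to[-1,1]$ be flat at $\mu\mathbf 1$, and let all $x_\ell(i)$ be independent signs with mean $\mu$. Take $m\le n^{(k+1)/2-\kappa}$ sign-valued observations of $h[x]$. Suppose each entry of an estimator $F$ is a polynomial of degree at most $n^{\kappa/t}$ in the observed values, with coefficients depending arbitrarily on the observed locations. Then for every $g:\{\pm1\}^t\to\mathbb R$,*

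$$\mathbb E\|F-g[x]\|^2\ge(1-o(1))\operatorname{Var}g,$$

*where the variance is over independent signs of mean $\mu$.*

### 5.1 Discussion

For $t=4$ and $\mu=0.1$, the optimal factor is about $41$ for sample exponents in $(1,3/2)$ and about $5$ for exponents in $(3/2,2)$. The factors in Theorem 1 do not depend on the rank or the singular values of $T^*$. The proofs of both upper bounds also apply with $k=t$, where they give factor one and allow every $\Gamma$.

The losses are computational. On our hard instances $T^*$ is a known multiple of a rank one sign tensor. Least squares over these $2^{tn}$ candidates attains factor one from $O(n)$ observations, by Hoeffding's inequality and a union bound.

Theorem 2(a) covers Massart noise, in which each sign is flipped with an unknown, location dependent probability at most $\eta$. Here $\Gamma=1/(1-2\eta)$. For $t=3$, exact recovery from $O(n\log n)$ entries is possible whenever

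$$\eta<\frac{2\mu(1+\mu)}{1+2\mu+5\mu^2}.$$

Our reduction needs a small signal level $\alpha$, so it does not give the converse for this special case, where $\alpha=1/\Gamma$. Theorem 3 gives that converse for low degree estimators. Apply it to $h/\Gamma$ and $g=\chi$, with $h$ and the mean chosen as in the proof of Theorem 2(b).

There are three other limitations. The misspecification is fixed before the locations are sampled. The hidden constants in Theorem 1 grow exponentially in a power of $1/\epsilon$, so the entrywise rate of [1] is stronger when the tensor has exactly low rank. For $\mathcal O$ with $r>1$, the optimal factor is determined only up to $1+O(\mu^2)$.

### 5.2 Proof Sketch

The first lemma says that Phase 1 exhausts the structure visible in $k$ modes at a time.

**Lemma 1.** *With probability $1-o(1)$, Phase 1 makes at most $t/\tau$ refinements and ends with boundedly many cells and the following property. For every low $S$, every $y\in S$, every vector $v$ in mode $y$ and every tensor $R$ on the other modes,*

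$$|\langle\Pi_ST,\,v\otimes R\rangle|\le\sqrt{6\tau}\,\|v\|\,\|R\|.$$

We abort Phase 1 if it exceeds this number of refinements. By Lemma 1, the perturbation must cancel $\Pi_{\rm low}T^*$ for the algorithm to stall. The next lemma shows that this is expensive for any partitions the algorithm can reach.

**Lemma 2.** *The inequality $\|T^*-\Pi_\emptyset T^*\|\le C\,\|\Pi_{\rm low}T^*\|$ holds*

*(a) with $C=C_k(\mu)$, if $\|P_\ell v\|\ge\mu\|v\|$ on the mode-$\ell$ column space of $T^*$, for every $\ell$;*

*(b) with $C=(1+c_t\mu^2)C_k(\mu)$, if $T^*$ has orthonormal CP factors with $\|P_\ell q_{\ell j}\|\ge\mu$.*

For signs, the corresponding fact is that stalling at a stronger or less balanced hint never takes less distortion.

**Lemma 3.** *Let $h$ be $\Gamma$-admissible with $\Gamma<\Gamma_k(\mu)$, and let $\mu\le|\beta_\ell|\le1$ for all $\ell$. If $\partial_Sh(\beta)\prod_{\ell\in S}(1-\beta_\ell^2)=0$ for all low $S$, then $|\beta_\ell|=1$ for all $\ell$.*

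Both conditional lower bounds come from one reduction. Its main difficulty is that the factors must be biased while the XOR secret is uniform. We encode each biased sign by several parities, using a Reed–Solomon code to avoid any loss in the sample exponent.

**Lemma 4.** *Assume the Hypothesis. Let $\mu$ be a dyadic rational, let $h$ be flat at $\mu\mathbf 1$, and let $g(\mu\mathbf 1)=0$. There are $\alpha>0$ and, for an infinite set of $n$, random sign vectors with $\langle x_\ell,\mathbf 1\rangle\to\mu$ in probability, such that the following holds for all $\kappa,\epsilon>0$. No polynomial time algorithm, given $m=n^{(k+1)/2-\kappa}$ sign-valued observations of $\alpha h[x]$, outputs a $[-1,1]$-valued tensor $F$ with $\mathbb P(\langle F,g[x]\rangle\ge\epsilon)\ge1/2$ for all large $n$ in this set.*

## Appendix A: Proofs

### A.1 Proofs of the Main Theorems

*Proof of Theorem 1(a).* Condition on the event of Lemma 1. The empirical average on a block of mass $\theta$ has mean squared error $O(1/(n\theta))$. There are boundedly many blocks, so $\|\hat T-\Pi_\emptyset T\|\to0$ in probability. Since $\|T-\Pi_\emptyset T\|\le1$, we need only consider $\|T^*\|\le2$.

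A unit vector $w$ in the span of the weights satisfies $\|w-P_\ell w\|\le\sqrt d\,\tau$. Hence every visible $v$ has $\|P_\ell v\|\ge\mu-\sqrt d\,\tau$. Let $C\ge1$ be the constant of Lemma 2 at this slightly smaller correlation.

Put $\Delta=T-T^*$ and $u=\|\Pi_{\rm low}T^*\|$. Lemma 2 gives $\|\Pi_{\rm high}T^*\|\le\sqrt{C^2-1}\,u$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\Pi_{\rm high}T\|^2\le\left(\sqrt{C^2-1}\,u+\|\Pi_{\rm high}\Delta\|\right)^2\le C^2\left(u^2+\|\Pi_{\rm high}\Delta\|^2\right).$$

Also,

$$\|\Pi_{\rm low}T\|^2+u^2=\|\Pi_{\rm low}\Delta\|^2+2\langle\Pi_{\rm low}T,T^*\rangle.$$

In any mode we can write $T^*=\sum_{j\le r}v_j\otimes R_j$ with orthonormal $v_j$. Lemma 1 therefore gives $|\langle\Pi_{\rm low}T,T^*\rangle|\le2^t\sqrt{6\tau r}\,\|T^*\|$. Combining these bounds,

$$\|T-\Pi_\emptyset T\|^2\le C^2\left(\|\Delta\|^2+2^{t+2}\sqrt{6\tau r}\right).$$

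The constants in Lemma 2 are continuous in $\mu$, and $\|\Delta\|\le3$. Taking $\tau$ small proves the claim. ∎

*Proof of Theorem 1(b).* Choose a dyadic $\mu'\in(\mu,1)$ with $C_k(\mu')>C$. Expand $\chi=\mu'^t+\chi_{\rm low}+\chi_{\rm high}$ around $\mu'\mathbf 1$. For independent signs of mean $\mu'$, the three terms are orthogonal. Put $U=\mathbb E\chi_{\rm low}^2$ and $V=\mathbb E\chi_{\rm high}^2$, so that $C_k(\mu')^2=(U+V)/U$ by (1).

Let $\theta=1+U/V$ and $h=\mu'^t+\theta\chi_{\rm high}$. This function is flat at $\mu'\mathbf 1$, and

$$\mathbb E(h-\chi)^2=U+(\theta-1)^2V=\theta U,\qquad\operatorname{Var}h=\theta^2V=C_k(\mu')^2\,\theta U.$$

Apply Lemma 4 with $g=h-\mu'^t$. Put $T=\alpha h[x]$, $T^*=\alpha\chi[x]$ and $H=\alpha g[x]$. With probability $1-o(1)$ the factors of $T^*$ are visible and

$$\|H\|=C_k(\mu')\|T-T^*\|+o(1),$$

with both norms converging to positive constants.

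For small $\epsilon$, the assumed guarantee therefore gives $\|\hat T-T\|^2\le\|H\|^2-\epsilon'$ for a constant $\epsilon'>0$. Clipping $\hat T$ to $[-1,1]$ preserves this. Since $T=\alpha\mu'^t+H$, expanding the square gives $\langle\hat T-\alpha\mu'^t,H\rangle\ge\epsilon'/2$. Thus $F=(\hat T-\alpha\mu'^t)/2$ contradicts Lemma 4. ∎

*Proof of Theorem 2(a).* Put $\zeta=1/(2t\Gamma)$. By Lemma 3 and compactness there is $\omega_0>0$ with the following property. If $h$ is $\Gamma$-admissible, $\mu-\omega_0\le|\beta_\ell|\le1$ for all $\ell$, and

$$|\partial_Sh(\beta)|\prod_{\ell\in S}(1-\beta_\ell^2)\le\omega_0\quad\text{for all low }S,\tag{3}$$

then $|\beta_\ell|\ge1-\zeta$ for all $\ell$.

Condition on the event of Lemma 1. Divide $[-1,1]$ into intervals of a small length $\omega$, and group the indices of mode $\ell$ by the interval containing $(P_\ell x_\ell)(i)$. Each group is a union of cells. Groups of mass below $\omega^2/2$ have total mass at most $\omega$. Moreover,

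$$\|P_\ell x_\ell\|_1\ge|\langle x_\ell,P_\ell W_\ell\rangle|\ge\mu-\tau.$$

So there is a group $A_\ell$ of mass at least $\omega^2/2$ on which the mean $\beta_\ell$ of $x_\ell$ satisfies $|\beta_\ell|\ge\mu-\tau-2\omega$.

Let $h(z)$ be the average of $T/\alpha$ over the locations in $\prod_\ell A_\ell$ with sign pattern $z$. If there are none, put $h(z)=\chi(z)$. Then $h$ is $\Gamma$-admissible. The left side of (3) is the absolute value of the average of

$$\alpha^{-1}T(\mathbf i)\prod_{\ell\in S}(x_\ell(i_\ell)-\beta_\ell)$$

over $\prod_\ell A_\ell$. Replacing each $\beta_\ell$ by $(P_\ell x_\ell)(i_\ell)$ changes this average by at most $t2^t\Gamma\omega$.

After the replacement, we are testing $T$ against a product tensor with factors $P_\ell^\perp(x_\ell\mathbf 1_{A_\ell})$ for $\ell\in S$ and $\mathbf 1_{A_\ell}$ otherwise. This tensor has norm at most one and is fixed by $\Pi_S$. By Lemma 1, the left side of (3) is at most

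$$t2^t\Gamma\omega+\alpha^{-1}(2/\omega^2)^t\sqrt{6\tau}.$$

Choose $\omega$ and then $\tau$ small. It follows that $|\beta_\ell|\ge1-\zeta$ for all $\ell$.

For any mode $y$ and index $a$, consider the set $\{a\}\times\prod_{\ell\ne y}A_\ell$. The mean of $T$ on it, multiplied by $x_y(a)\prod_{\ell\ne y}\operatorname{sign}\beta_\ell$, is at least $\alpha(1-t\Gamma\zeta)=\alpha/2$. The set has mass $\Omega(1/n)$. For large $A$, Chernoff and Hoeffding bounds show that all $tn$ empirical signs agree with these means with probability $1-o(1)$. Hence $X$ is one of the boundedly many candidates.

Any other candidate differs from $X$ on a fraction $f\ge1/n$ of the entries, because both are rank one sign tensors. On a batch of mean size $m'=An\log n$, the score of $X$ minus that of the rival has mean at least $2\alpha m'f$ and variance at most $4m'f$. By Chebyshev's inequality, $X$ beats every rival with probability $1-o(1)$. ∎

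*Proof of Theorem 2(b).* Let $h_0$ attain (2). For dyadic $\mu'>\mu$, the polynomial $h_0(z-(\mu'-\mu)\mathbf 1)$ is flat at $\mu'\mathbf 1$. If $\mu'$ is close enough to $\mu$, some positive multiple $h$ of it is $\Gamma$-admissible, and $\mu'^t\le\mu^t+\epsilon/2$.

Apply Lemma 4 with $g=\chi-\mu'^t$. The tensor $\alpha h[x]$ satisfies Assumption 3 with all ones weights, with probability $1-o(1)$. If $\langle\hat X,X\rangle\ge\mu^t+\epsilon$, then $\langle\hat X,g[x]\rangle\ge\epsilon/2$, contradicting the lemma. ∎

*Proof of Theorem 3.* Put $D=\lfloor n^{\kappa/t}\rfloor$ and draw a uniform target $\mathbf i$. Call a nonempty family of observations *bad* if each member has at least $k+1$ indices that also occur, in the same mode, in another member or in the target.

Expose the target first and then the members in order. In a bad family of size $j\le D$, at least $(k+1)j/2$ indices repeat an earlier one. Each index repeats with conditional probability at most $D/n$. The expected number of bad families of size at most $D$ is therefore at most

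$$\sum_{j\ge1}\left(2^tm(D/n)^{(k+1)/2}\right)^j\le\sum_{j\ge1}\left(2^tn^{-\kappa/2}\right)^j=o(1).$$

Condition on locations and a target for which there is no such family. Consider the expectation of $g[x](\mathbf i)$ times the product of $j\le D$ distinct observed values. First replace each value by the corresponding entry of $h[x]$. Some member has at most $k$ shared indices. By flatness, averaging over its other signs replaces its factor by $h(\mu\mathbf 1)$. Repeating this shows that the expectation is $h(\mu\mathbf 1)^j\,\mathbb Eg$.

The same calculation applies with $g=1$. Hence $F(\mathbf i)$ is uncorrelated with $g[x](\mathbf i)$, and its conditional mean squared error is at least $\operatorname{Var}g$. ∎

### A.2 Termination of the Refinement

*Proof of Lemma 1.* Fix the current partitions and a pair $(y,S)$. Let $f_c(a)$ be the average of $T$ over locations with key $c$ and mode-$y$ index $a$. Put

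$$G=\frac1n\sum_c\nu_cf_cf_c^\top.$$

For a retained key, $\mathbb EX_c=\nu_cf_cf_c^\top/n$. The ignored keys have total probability at most $\tau$, so they contribute at most $\tau$ to $G$ in operator norm.

The number of observations with key $c$ is Poisson with mean $n^{k/2}\nu_c\le1$. Hence $\pi_c\ge n^k\nu_c^2/6$ and $\|X_c\|_{\rm op}\le6/\theta_c\le6J/\tau$. The indices $a,a'$ are uniform, so both $\mathbb EX_cX_c^\top$ and $\mathbb EX_c^\top X_c$ are at most $(6J/\tau)\nu_cI$. The matrices are independent across keys and batches.

We use the matrix Bernstein inequality [15]. Let $Z_j$ be independent centred $n\times n$ matrices of norm at most $L$, and suppose $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ have norm at most $V$. Then

$$\mathbb P\left(\Big\|\sum Z_j\Big\|_{\rm op}\ge s\right)\le2n\exp\left(-\frac{s^2}{2V+2Ls/3}\right).$$

During the first $t/\tau+1$ refinements, $J$ and the number of calls to Step 1 are bounded by constants. For large $A$, all these calls therefore satisfy $\|\hat G-G\|_{\rm op}\le2\tau$ with probability $1-o(1)$.

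Let $T[v]$ be the contraction of $T$ with $v$ in mode $y$, taken as an average. Define $G_y\succeq0$ by $\langle v,G_yv\rangle=\|T[v]\|^2$. Then $\operatorname{tr}G_y=\|T\|^2\le1$. The quantity $\langle v,Gv\rangle$ is the squared norm of $T[v]$ after applying $P_\ell$ in all modes outside $S$. In particular $G\preceq G_y$.

When Step 2 refines, $v=P_y^\perp v$ and $\langle v,Gv\rangle\ge2\tau$. The rounding satisfies $\|\tilde v\|\le1$ and $\|v-\tilde v\|_1\le\tau/8$. The entries of $nP_y^\perp GP_y^\perp$ have magnitude at most $4$, so

$$\langle P_y^\perp\tilde v,GP_y^\perp\tilde v\rangle\ge2\tau-4\|v-\tilde v\|_1\left(\|v\|_1+\|\tilde v\|_1\right)\ge\tau.$$

If $P_y'$ is the new projection, then $P_y^\perp\tilde v$ lies in the range of $P_y'-P_y$ and has norm at most one. Thus $\operatorname{tr}(P_yG_y)$ increases by at least $\tau$. Each mode is refined at most $1/\tau$ times.

At termination, $\|P_y^\perp GP_y^\perp\|_{\rm op}\le6\tau$ for every pair $(y,S)$. Given a low set $S'\ni y$, extend it to a set $S$ of size $k$. Write $\Pi_{S'}(v\otimes R)=P_y^\perp v\otimes R'$. Then $\|R'\|\le\|R\|$, and $R'$ is fixed by $P_\ell$ for $\ell\notin S$. Therefore

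$$|\langle\Pi_{S'}T,v\otimes R\rangle|=|\langle T[P_y^\perp v],R'\rangle|\le\langle P_y^\perp v,GP_y^\perp v\rangle^{1/2}\|R\|\le\sqrt{6\tau}\,\|v\|\,\|R\|.\qquad∎$$

### A.3 The Additive Cost of Stalling

*Proof of Lemma 2.* Let $Z$ be a sum of $t$ independent Bernoulli variables with means at most $1-\mu^2$, and write $C=C_k(\mu)$. We first show that

$$\mathbb P(Z\ge1)\le C^2\,\mathbb P(1\le Z\le k).\tag{4}$$

By continuity we may assume that all means are positive. Fix all but one variable, and let $(\pi_j)$ be the law of their sum. It is log-concave by Newton's inequalities. If the remaining variable has odds $o$, then

$$\frac{\mathbb P(Z>k)}{\mathbb P(1\le Z\le k)}=\frac{\sum_{j>k}(\pi_j+o\pi_{j-1})}{\sum_{i=1}^k(\pi_i+o\pi_{i-1})}.$$

This is nondecreasing in $o$, since $\pi_{j-1}\pi_i\ge\pi_j\pi_{i-1}$ for $i<j$. Raising each mean to $1-\mu^2$ proves (4).

*Part (a).* In each column space, choose an orthonormal basis that diagonalizes the form $\langle v,P_\ell v\rangle$. Its eigenvalues $a_{\ell j}$ lie in $[\mu^2,1]$. If $\Lambda$ is the core of $T^*$ in these bases, then

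$$\|\Pi_ST^*\|^2=\sum_{\mathbf j}\Lambda(\mathbf j)^2\prod_{\ell\in S}(1-a_{\ell j_\ell})\prod_{\ell\notin S}a_{\ell j_\ell}.$$

Sum over $S$ and apply (4) for each $\mathbf j$.

*Part (b).* Put $a_{\ell j}=\|P_\ell q_{\ell j}\|^2$. Let $Z_j$ be a sum of independent Bernoulli variables with means $1-a_{\ell j}$. View $E_S=\|\Pi_ST^*\|^2$ as a quadratic form in $\lambda$. For $i\ne j$, orthogonality gives $\langle q_{\ell i},P_\ell^\perp q_{\ell j}\rangle=-\langle q_{\ell i},P_\ell q_{\ell j}\rangle$. Hence

$$E_S=D_S+(-1)^{|S|}\Psi,\qquad D_S=\sum_j\lambda_j^2\prod_{\ell\in S}(1-a_{\ell j})\prod_{\ell\notin S}a_{\ell j},$$

where the off-diagonal form $\Psi=\sum_{i\ne j}\lambda_i\lambda_j\prod_\ell\langle q_{\ell i},P_\ell q_{\ell j}\rangle$ does not depend on $S$. Since every $E_S$ is nonnegative, sets $S,S'$ whose sizes have opposite parity satisfy

$$E_S+E_{S'}=D_S+D_{S'},\qquad|\Psi|\le D_S+D_{S'}.\tag{5}$$

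As $k\ge2$, low sets of both parities exist. With subscripts denoting sums over low or high sets, (5) gives

$$|\Psi|\le D_{\rm low}\le2^tE_{\rm low}.\tag{6}$$

The quantity to be bounded is

$$E_{\rm low}+E_{\rm high}=D_{\rm low}+D_{\rm high}-\Psi.$$

By (4) and (6) it is at most $2^{t+1}C^2E_{\rm low}$. This suffices when $\mu$ is bounded below in terms of $t$, so assume that $\mu$ is small. Since $C^2=\Omega_t(\mu^{-2})$, (6) gives $|\Psi|\le O_t(\mu^2)C^2E_{\rm low}$. It remains to bound $D_{\rm low}+D_{\rm high}$.

Put $\zeta=A_t\mu^2\le1$, for a large constant $A_t$. Call $j$ *faint* if $\mathbb P(Z_j\le1)\le\zeta\,\mathbb P(Z_j=2)$.

Suppose $j$ is not faint, and put $p_i=\mathbb P(Z_j=i)$. Then $p_2\le(2/\zeta)p_1$. Otherwise log-concavity would give $p_0\le p_1$, and $j$ would be faint. By log-concavity again, $p_{i+1}\le(2/\zeta)p_i$ for all $i\ge1$. For large $A_t$ it follows that

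$$\mathbb P(Z_j\ge1)\le(t+1)(2/\zeta)^{t-k}\,\mathbb P(1\le Z_j\le k)\le2^{-t-1}C^2\,\mathbb P(1\le Z_j\le k).$$

Split $\lambda=\lambda'+\lambda''$ into its faint and remaining coordinates. Put $D'=D_{\rm low}(\lambda')$ and $D''=D_{\rm low}(\lambda'')$. Using (4) on the faint coordinates,

$$D_{\rm low}+D_{\rm high}\le C^2\left(D'+2^{-t-1}D''\right).\tag{7}$$

We now bound $E_{\rm low}(\lambda)$ from below. Apply (5) to $\lambda'$ with the sets $\emptyset$ and $\{1\}$. This shows that $|\Psi(\lambda')|$ and $E_{\{1\}}(\lambda')$ are at most $\zeta D'$. Applying it to $\lambda''$ with $\{1\}$ and $\{1,2\}$ gives $E_{\{1\}}(\lambda'')\le D''$.

The supports of $\lambda'$ and $\lambda''$ are disjoint, so the associated bilinear forms satisfy $\Psi(\lambda',\lambda'')=-E_{\{1\}}(\lambda',\lambda'')$. By Cauchy–Schwarz this has magnitude at most $\sqrt{\zeta D'D''}$. Together with (6) for $\lambda''$,

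$$\begin{aligned}E_{\rm low}(\lambda)&\ge(1-2^t\zeta)D'+2^{-t}D''-2^{t+1}\sqrt{\zeta D'D''}\\&\ge\left(1-2^t\zeta-2^{3t+1}\zeta\right)D'+2^{-t-1}D''.\end{aligned}$$

Comparing with (7) gives $D_{\rm low}+D_{\rm high}\le(1+O_t(\mu^2))C^2E_{\rm low}$, as required. ∎

### A.4 The Multiplicative Cost of Stalling

*Proof of Lemma 3.* Negating both $h$ and one of its variables preserves admissibility, so assume $\beta_\ell\ge\mu$ for all $\ell$. Suppose that $\beta_y<1$ for some $y$.

Let $I=\{\ell:\beta_\ell=1\}$, and restrict $h$ by setting $z_\ell=1$ for $\ell\in I$. By hypothesis, the restriction is a constant plus a combination of products of more than $k$ factors $z_\ell-\beta_\ell$. In this restriction, substitute $z_y\prod_{\ell\in I}z_\ell$ for $z_y$. The result $h_1$ is multilinear and $\Gamma$-admissible. Each of its products still has more than $k$ factors vanishing at $\beta$, so $h_1$ is flat at $\beta$.

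Put $\theta=\mu/\beta_1\le1$ and $h_2(z)=\theta h_1(z_1/\theta,z_2,\dots,z_t)$. Then $h_2$ is flat at $(\mu,\beta_2,\dots,\beta_t)$. If $z'$ is $z$ with its first sign reversed, multilinearity gives

$$(\chi h_2)(z)=\frac{1+\theta}2(\chi h_1)(z)+\frac{1-\theta}2(\chi h_1)(z').$$

So $h_2$ is $\Gamma$-admissible. Repeating this in each coordinate gives a $\Gamma$-admissible function flat at $\mu\mathbf 1$. This contradicts $\Gamma<\Gamma_k(\mu)$. ∎

*Proof of Proposition 1.* If $h$ is $\Gamma$-admissible, then $|h-\chi|\le\Gamma-1$ on the cube. Each derivative $\partial_S(h-\chi)(\mu\mathbf 1)$ is an average of signed values of $h-\chi$. For flat $h$ and $|S|=k$, this gives $\mu^{t-k}\le\Gamma-1$. Conversely, deleting the low terms in the expansion of $\chi$ at $\mu\mathbf 1$ gives a flat function within $4^t\mu^{t-k}$ of $\chi$. Rescaling it proves the first claim.

For $k=t-1$, the flat functions are $c+a\prod_\ell(z_\ell-\mu)$. At a point with $j$ negative coordinates, $\chi h=(-1)^jc+a'\varrho^j$, where $a'=a(1-\mu)^t$. Positivity at $j=0,1$ forces $a'>0$. Scale to $a'=1$, so that $-1<c<\varrho$. The ratio of the largest value to the smallest is at least

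$$\frac{\varrho^t+(-1)^tc}{\min(1+c,\ \varrho-c)}.$$

This decreases up to $c=(\varrho-1)/2$ and increases afterwards. At that point the values are nondecreasing in $j$, so the bound is attained. Substituting gives the formula. ∎

### A.5 Reduction from Noisy XOR

*Proof of Lemma 4.* We may assume $\kappa<1/2$, since observations can be discarded. Choose $b\ge2$ and $\phi:\mathbb F_2^b\to\{\pm1\}$ with mean $\mu$. Put $s=2^{b-1}$, which is even, and $K=ts$. Start from a $K$-XOR instance with $N_0$ variables and $N_0^{K/2-\kappa/2}$ equations.

*Constructing the factors.* By Bertrand's postulate we can select a prime $N=\Theta(N_0)$ and the following disjoint groups of $N$ variables each: $K$ auxiliary groups, and one group $(\ell,e)$ for each $\ell\in[t]$ and nonzero $e\in\mathbb F_2^b$. Identify each group with $\mathbb F_N$, and write the secret on group $(\ell,e)$ as $u_{\ell e}=(-1)^{w_{\ell e}}$.

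Fix distinct points $\xi_e\in\mathbb F_N$. Put $n=N^s$, and identify $[n]$ with the polynomials over $\mathbb F_N$ of degree less than $s$. Define

$$\sigma_\ell(i)=\sum_{e\ne0}w_{\ell e}(i(\xi_e))\,e\in\mathbb F_2^b,\qquad x_\ell(i)=\phi(\sigma_\ell(i)).$$

For nonzero $a\in\mathbb F_2^b$,

$$(-1)^{a\cdot\sigma_\ell(i)}=\prod_{e:\,a\cdot e=1}u_{\ell e}(i(\xi_e)).\tag{8}$$

This product has exactly $s$ factors. By polynomial interpolation, indices $i$ correspond bijectively to choices of one variable from each of these $s$ groups. In particular, the average of (8) over $i$ is a product of $s$ group averages, and it tends to zero in probability. Expanding $\phi$ in characters gives $\langle x_\ell,\mathbf 1\rangle\to\mu$.

For $\mathbf a=(a_1,\dots,a_t)$, put $\psi_{\mathbf a}(\mathbf i)=\prod_\ell(-1)^{a_\ell\cdot\sigma_\ell(i_\ell)}$. Let $|\mathbf a|$ count the nonzero $a_\ell$. The function $\phi-\mu$ has no constant Fourier coefficient. The conditions on $h$ and $g$ therefore give expansions

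$$h[x]=h_0+\sum_{|\mathbf a|>k}h_{\mathbf a}\psi_{\mathbf a},\qquad g[x]=\sum_{|\mathbf a|\ge1}g_{\mathbf a}\psi_{\mathbf a},\tag{9}$$

whose coefficients are known constants.

*Sampling one character.* Take a Poisson number of the equations, with mean half the number available. Split them at random into two batches for each nonzero $\mathbf a$.

Fix $\mathbf a$ and put $j=|\mathbf a|$. By (8), $\psi_{\mathbf a}$ involves $js$ groups. Divide them into two equal halves. In the first batch, keep the equations with one variable in each group of the first half and one in each of the first $K-js/2$ auxiliary groups. Do the same for the second batch, using the second half and the same auxiliary groups. Each batch keeps a constant fraction of its equations in expectation.

Sort the kept equations by their auxiliary variables into $N^{K-js/2}$ buckets. The numbers of equations in each bucket from each batch are independent Poisson variables with mean

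$$\Theta\left(N^{js/2-K/2-\kappa/2}\right)=o(1).$$

Whenever a bucket receives an equation from both batches, multiply the labels of the first equation from each. The number of products is binomial with mean

$$\Theta\left(N^{js/2-\kappa}\right)=\Omega\left(n^{j/2-\kappa/2}\right).\tag{10}$$

The auxiliary variables cancel in each product. The remaining variables determine uniform indices in the $j$ modes with $a_\ell\ne0$, by interpolation. Choose the other indices uniformly.

Conditional on the secret and the bucket counts, this yields independent pairs $(\mathbf i,Y)$ with $\mathbf i$ uniform. In the planted case $\mathbb E[Y\mid\mathbf i]=\psi_{\mathbf a}(\mathbf i)/4$. In the null case $Y$ is unbiased and independent of $\mathbf i$.

*Sampling the tensor.* Choose $\alpha>0$ with $\alpha(|h_0|+4\sum|h_{\mathbf a}|)\le1$. Generate each observation as follows.

- With probability $4\alpha|h_{\mathbf a}|$, take an unused pair for $\mathbf a$ and multiply its label by $\operatorname{sign}h_{\mathbf a}$.
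- With probability $\alpha|h_0|$, return $\operatorname{sign}h_0$ at a uniform location.
- Otherwise, return an unbiased sign at a uniform location.

The location is uniform in every case. In the planted case, (9) shows that the label has conditional mean $\alpha h[x](\mathbf i)$. Only characters with $j\ge k+1$ are used, so (10) supplies a Poisson$(m)$ number of observations with probability $1-o(1)$.

In the same way, use further pairs to generate $\lceil\log n\rceil$ observations of $\alpha'g[x]$, for a small constant $\alpha'>0$. The supply (10) suffices for every $j\ge1$. In the null case these additional labels are unbiased.

*The test.* Run the supposed algorithm on the first set of observations to obtain $F$. Declare "planted" if the average of $F(\mathbf i)Y$ over the additional observations exceeds $\alpha'\epsilon/2$.

In the null case this average tends to zero in probability. In the planted case it equals $\alpha'\langle F,g[x]\rangle+o(1)$ with probability $1-o(1)$. The test runs in polynomial time and has advantage at least $1/2-o(1)$, contradicting the Hypothesis. ∎
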